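# Heavy Tails and the Complexity of Divergence Constrained Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case expectation of a sum of independent random variables over a Kullback-Leibler (KL) ball is easy to compute, but it is infinite for heavy tailed losses. Hu and Hong asked for an ambiguity model that accepts heavy tails and stays tractable. We answer this question for law-invariant coherent models other than the expectation, which include the balls of all divergences obeying the data processing inequality. We call a model tractable if it can be evaluated on sums of independent finitely supported variables in time polynomial in the input length $n$, which counts the digits of accuracy. No such model that is finite on a lognormal or Pareto loss is tractable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For tails of the form $\exp(-z^{\gamma+o(1)})$ with $0<\gamma\le1$, we give an explicit divergence that has a finite worst case and can be evaluated in time $n^{O(1/\gamma)}$. Under the randomized exponential time hypothesis, this exponent has the optimal order among all such models, and no tractable model exists when $\gamma=0$. Under the same hypothesis, every tractable model tightens some chance constraints by a stretched exponential amount and needs stretched exponentially many samples at some accuracies.

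## 1 Introduction

Distributionally robust optimization (DRO) protects a decision against errors in a probabilistic model. Given a loss $H(x,\xi)$, a nominal distribution $P_0$ of $\xi$, a divergence $D$ and an index of ambiguity $\eta>0$, one solves

$$\underset{x\in \mathcal X}{\text{minimize}}\ \ \sup\{\mathrm E_P[H(x,\xi)]:\ P\ll P_0,\ D(P\|P_0)\le\eta\}. \tag{1}$$

For the Kullback-Leibler (KL) divergence, Hu and Hong (2013) showed that the inner supremum equals

$$\inf_{\alpha>0}\ \alpha\log \mathrm E_{P_0}\big[e^{H(x,\xi)/\alpha}\big]+\alpha\eta. \tag{2}$$

This formula is most useful when $H(x,\xi)=\xi^Tx$ and the components of $\xi$ are independent under $P_0$. The expectation then factors, so the worst case can be computed to high accuracy although $P_0$ has exponentially many scenarios. The same factorization underlies the Bernstein approximation of Nemirovski and Shapiro (2006) and the entropic value-at-risk of Ahmadi-Javid (2012).

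Hu and Hong also showed that (2) is infinite whenever the loss has a heavy right tail. They posed the problem of finding models that are meaningful for heavy tails and still tractable, and suggested adding bounds on the likelihood ratio.

The finiteness part of this problem is now well understood. Glasserman and Xu (2014) used polynomial divergences. Kruse et al. (2015) designed divergences for Weibull and lognormal losses, and Fröhlich and Williamson (2023) matched divergences to general tails. On the computational side, Ben-Tal et al. (2013) treated $\phi$-divergences with explicitly listed scenarios, and Li (2026) characterized their sample complexity. These results provide no substitute for the factorization in (2).

Hardness results for independent variables are known for particular functionals, such as the probability of a linear inequality (Khachiyan 1989) and the expectation of a piecewise linear function (Hanasusanto et al. 2016). Their proofs exploit a jump or a kink at a known location. To our knowledge, no earlier result excludes a suitably designed divergence that is tractable and accepts Pareto tails.

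In this paper we determine which tails a tractable model can accept. We allow every law-invariant coherent model other than the expectation, and we ask for its value on sums of independent finitely supported variables, with the tolerance written in binary. Under the randomized exponential time hypothesis, the best running time of a model that is finite on a tail $\exp(-z^{\gamma+o(1)})$ is $n^{\Theta(1/\gamma)}$ for $0<\gamma\le 1$, and is superpolynomial for $\gamma=0$. Thus Weibull tails of every shape can be accommodated, while lognormal and Pareto tails cannot. The last conclusion needs only $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

The lower bound is the main difficulty, because a general model has no formula and no smoothness. We build one family of instances that works for all models. A Boolean formula is encoded in an oscillating perturbation of a distribution, and a factorization over roots of unity realizes this perturbation by independent summands. We then show that a model which accepts heavy tails responds to the perturbation at a noticeable fraction of frequencies.

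The lower bounds have three limitations. First, they concern high accuracy, as do the hardness results cited above. If an error of an inverse polynomial fraction of the range is acceptable, rounding the summands leaves only polynomially many values for the sum. Second, they concern a model as a rule applied to all finitely supported marginals, and special families of marginals may be easier. Third, they do not cover Wasserstein balls, whose worst case depends on the geometry of $\xi$ as well as on the law of the loss.

Section 2 states the main theorem. Sections 3 and 4 prove its lower and upper bounds. Section 5 treats specific divergences, chance constraints and sampling, and Section 6 concludes. Three proofs are deferred to the Appendix.

## 2 Law-Invariant Ambiguity Models

For $p\in(0,1]$, the conditional value-at-risk with tail probability $p$ is

$$\mathrm{CVaR}_p(X)=\inf_{t\in\mathbb R}\ \big\{t+p^{-1}\mathrm E(X-t)^+\big\}. \tag{3}$$

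The infimum is attained at any $t$ with $\Pr\{X>t\}=p$ (Rockafellar and Uryasev 2000). A *model* is a functional

$$\rho(X)=\sup_{\mu\in\mathcal M}\int_{(0,1]}\mathrm{CVaR}_p(X)\,\mu(\mathrm dp), \tag{4}$$

where $\mathcal M$ is any nonempty set of probability measures on $(0,1]$. It is *nontrivial* if it is not the expectation. We write $\rho(P)$ for $\rho(X)$ when $X$ has law $P$.

By Kusuoka's theorem, every law-invariant supremum of expectations under absolutely continuous measures on an atomless space has the form (4) on bounded variables (Kusuoka 2001; Föllmer and Schied 2011, Section 4.5). Law invariance of $\phi$-divergence balls is standard (Shapiro 2017). We prove the following general version in the Appendix.

**Proposition 1.** *Suppose that $D$ is defined on pairs of distributions on Euclidean spaces, vanishes on equal arguments, and does not increase when one Markov kernel is applied to both arguments. For each $\eta>0$ there is a model $\rho$ such that the supremum in (1) equals $\rho(H(x,\xi))$, computed under $P_0$, for every $P_0$ and every bounded or nonnegative loss.*

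Let $g(q)$ be the value of $\rho$ on a Bernoulli($q$) variable. It is the worst-case probability of an event of nominal probability $q$. We use three elementary facts.

**(F1)** A model is monotone, subadditive, positively homogeneous and translation equivariant. In particular, changing $X$ by at most $\delta$ changes $\rho(X)$ by at most $\delta$.

**(F2)** We have $g(q)=\sup_{\mu\in\mathcal M}\int\min(1,q/p)\,\mu(\mathrm dp)\ge q$. If $Z\ge0$, $z>0$ and $\Pr\{Z>z\}\ge q$, then $g(q)\le\rho(Z)/z$.

**(F3)** If $P$ and $Q$ are supported in an interval of length $\ell$ and their survival functions satisfy $S_Q\le(1+\delta)S_P$, then $\rho(Q)\le\rho(P)+\delta\ell$.

The last fact follows from the identity $\mathrm{CVaR}_p(P)=t_0+\int_{t_0}^{t_0+\ell}\min(1,S_P(t)/p)\,\mathrm dt$, where $t_0$ is the left end of the interval.

To *evaluate* a fixed model $\rho$ is to solve the following problem. The input describes independent variables $X_1,\dots,X_d$ by finite lists of rational values and probabilities, and specifies a positive rational tolerance. All numbers are in binary, and $n$ is the total length. The output must lie within the tolerance of $\rho(X_1+\dots+X_d)$. This is Problem (1) with a linear loss and a single feasible decision. An algorithm may be tailored to $\rho$, and may be randomized with error probability at most $1/3$.

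Our sharp lower bound uses the randomized exponential time hypothesis. We state it in the form given by the sparsification lemma (Impagliazzo et al. 2001, Dell et al. 2014).

**Assumption 1.** *For some $s_0>0$, no bounded-error randomized algorithm decides in time $O(2^{s_0m})$ whether a 3-CNF formula with $m$ clauses and at most $m$ variables is satisfiable.*

We say that $Z\ge0$ has *Weibull index* $\gamma$ if

$$\lim_{z\to\infty}\frac{\log(-\log\Pr\{Z>z\})}{\log z}=\gamma .$$

A Weibull variable of shape $\gamma$ has index $\gamma$. Lognormal and Pareto variables have index $0$. Indices above $1$ are handled by the KL divergence.

**Theorem 1.** *Let $Z\ge0$ have Weibull index $\gamma\in[0,1]$.*

(a) *If $\gamma>0$, there is a $\phi$-divergence whose ball, for every fixed rational $\eta>0$, gives a nontrivial model with $\rho(Z)<\infty$ that can be evaluated deterministically in time $O(n^{C/\gamma})$. Here $C$ is an absolute constant.*

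(b) *Suppose that Assumption 1 holds. If a nontrivial model with $\rho(Z)<\infty$ can be evaluated in time $O(n^a)$, $a\ge1$, then $a\gamma\ge c$, where $c>0$ depends only on $s_0$. In particular, no such model exists if $\gamma=0$.*

(c) *Suppose that $\Pr\{Z>z\}\ge\exp(-(\log z)^b)$ for some $b>0$ and all large $z$, as for lognormal and Pareto variables. If a nontrivial model with $\rho(Z)<\infty$ can be evaluated in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## 3 Hardness of Models That Accept Heavy Tails

Parts (b) and (c) follow from one reduction.

**Theorem 2.** *There is a randomized oracle algorithm with the following property. Its input is a 3-CNF formula $\Phi$ with $m$ clauses and at most $m$ variables, and an integer $L\ge3m$. It runs in time $L^{O(1)}$. If its oracle evaluates a nontrivial model $\rho$, if $m$ exceeds a constant depending only on $\rho$, and if*

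$$L^2g(2^{-L})\le8^{-m}, \tag{5}$$

*then it decides whether $\Phi$ is satisfiable with probability at least $0.9$.*

In the proof we assume (5) and take $m$ large. Asymptotic notation refers to $m\to\infty$ and is uniform in $\Phi$, $L$ and the random choices. Set

$$k=12mL+1,\qquad N=4m6^m,\qquad K=kN+1,\qquad \ell=20kK,$$

$$q=2^{-L},\qquad\lambda=4^{-L},\qquad\varepsilon=\lambda^{12k}.$$

Since $\ell=O(m^3L^26^m)$ and $q\le g(q)$, condition (5) gives

$$\ell g(q)=o(1),\qquad 32K\le\ell\le2^L\le1/\lambda. \tag{6}$$

Let $U$ be uniform on $[0,1]$ and put $\kappa=\rho(U)-1/2$. Because $\mathrm{CVaR}_p(U)=1-p/2$, nontriviality implies $\kappa>0$.

### 3.1 Encoding the Formula

Plaisted (1984) showed that bounding a sparse polynomial on the unit circle is NP-hard. We need a version of this idea with a gap and with degree $2^{O(m)}$. Measures of subsets of $[0,2\pi)$ are normalized by $2\pi$.

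**Lemma 1.** *In time polynomial in $m$ one can compute $F(y)=\sum_{|j|\le N}u_je^{ijy}$, with $O(m^4)$ nonzero rational coefficients and $0\le F\le1$, such that the following holds. If $\Phi$ is unsatisfiable, then $F\le1-1/m$. If $\Phi$ is satisfiable, then $F\ge1-1/(2m)$ on a set of measure $6^{-m}$.*

*Proof.* Let $\sigma(y)$ be the probability of more than $4m$ successes in $8m$ independent trials with success probability $(1+\cos y)/2$. This is a cosine polynomial of degree at most $8m$. By Chebyshev's inequality, $\sigma(y)\ge1-1/(2m)$ when $\cos y\ge1/2$, and $\sigma(y)\le1/(2m)$ when $\cos y\le-1/2$.

Set the $v$th variable of $\Phi$ to true with probability $\sigma(6^{v-1}y)$, independently over $v$. Let $F(y)$ be the expected fraction of satisfied clauses. Each clause contributes $O(m^3)$ terms of degree at most $24m6^{m-1}=N$. The bound for unsatisfiable $\Phi$ is immediate.

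Given a satisfying assignment, require the $v$th base-6 digit of $y/2\pi$ to be $0$ if the $v$th variable is true and $3$ otherwise, for $v\le m$. Then $\cos(6^{v-1}y)$ is at least $1/2$ in the first case and at most $-1/2$ in the second. Every clause is therefore satisfied with probability at least $1-1/(2m)$. □

Write $F(y)^k=\sum_{|j|\le kN}c_je^{ijy}$ and put $c_*=6^{-m}(1-1/(2m))^k$. Since $0\le F\le1$, we have $|u_j|\le1$ and $|c_j|\le c_0\le1$. Also $c_*\ge\lambda^k$. Lemma 1 and the inequality $1-1/m\le(1-1/(2m))^2$ give

$$c_0\ge c_*\ \text{ if $\Phi$ is satisfiable},\qquad c_0\le6^me^{-6L}c_*\ \text{ otherwise}. \tag{7}$$

### 3.2 Constructing the Independent Summands

From now on, products and powers of measures are convolutions, and $\delta_x$ is the unit mass at $x$.

Consider the point $K$ and the points $j+s/k$ with $u_j\ne0$ and $s\in\{-1,0,1\}$. Let $B$ be the probability measure with mass $\lambda$ at each of these points other than $0$, and with the remaining mass at $0$. Let $b=\lceil\log_2(2K)\rceil$, so that $b\le L\le k$. Let $P_*$ be the law of $U+\sum_{v=0}^{b-1}2^v\beta_v$, where the $\beta_v$ are Bernoulli($\lambda$) and all terms are independent. Define

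$$P_1=P_*B^{7k},\qquad P=P_1B^k=P_*B^{8k},$$

with survival functions $S_1$ and $S$. These laws have three properties.

**(P1)** With probability at least $1-q$, all summands other than $U$ vanish. Indeed, the complementary probability is $O(km^4\lambda)=O(L^64^{-L})$.

**(P2)** The support of $P$ is an interval $J\supset[0,1]$ of length at most $\ell$, on which $P$ has density at least $\lambda^{9k}$. Indeed, the support of $B$ has diameter at most $2K$, so consecutive atoms of $B^{8k}$ are at most $2K\le2^b$ apart. Each atom has mass at least $\lambda^{8k}$, and $P_*$ has density at least $\lambda^b$ on its support $[0,2^b]$.

**(P3)** For all $t$ we have $S_1(t)\le2S(t)$ and $S_1(t-K)\le2S(t)/\lambda$. Indeed, $B^k$ has mass at least $1/2$ at $0$ and at least $\lambda/2$ at $K$.

For $\theta\in[0,2\pi)$ and $\zeta\in\{1,i,-1,-i\}$, define

$$\Theta=\sum_ju_je^{ij\theta}\delta_j,\qquad \Gamma=(\delta_1-2\delta_0+\delta_{-1})\,2\,\mathrm{Re}(\zeta\Theta^k),\qquad\Delta=P_1\Gamma. \tag{8}$$

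Then $\Theta^k=\sum_jc_je^{ij\theta}\delta_j$, and $\Delta$ has total mass zero. The law $P$ does not depend on $\theta$ or $\zeta$. The next lemma shows that $P+\varepsilon\Delta$ is, up to second order, the law of a short independent sum.

**Lemma 2.** *The measure $P+\varepsilon\Delta$ is a probability measure between $P/2$ and $3P/2$. In time $L^{O(1)}$ one can construct two lists of independent finitely supported rational variables whose sums have laws $\hat P$ and $\hat Q$ satisfying*

$$|\rho(\hat P)-\rho(P)|\le\varepsilon^2,\qquad|\rho(\hat Q)-\rho(P+\varepsilon\Delta)|=O(\varepsilon^2\lambda^{-3k}).$$

*Proof.* For $s\in\{-1,0,1\}$ let $\Theta_s=\delta_{s/k}\Theta$. Then $|\Theta_s|\le B/\lambda$ and $\Theta_s^k=\delta_s\Theta^k$, so

$$|\delta_s\Theta^k|\le\lambda^{-k}B^k. \tag{9}$$

Hence $|\Delta|\le8\lambda^{-k}P$, which proves the first assertion.

For a complex number $w$ of modulus one, let

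$$A_{s,w}=(B+\lambda^{12}w\Theta_s)(B+\lambda^{12}\overline{w\Theta_s}).$$

This measure is real, and $|A_{s,w}-B^2|\le3\lambda^{11}B^2$. It is therefore positive. It has $O(m^8)$ atoms at rational points, each of mass at least $\lambda^2/2$. Since $k$ is odd, for $|\omega|=1$ we have

$$\prod_{w:\,w^k=\omega}A_{s,w}=\big(B^k+\varepsilon\,\omega\delta_s\Theta^k\big)\big(B^k+\varepsilon\,\overline{\omega\delta_s\Theta^k}\big). \tag{10}$$

Multiply (10) over the four pairs $(s,\omega)=(1,\zeta),(-1,\zeta),(0,-\zeta),(0,-\zeta)$, and then multiply by $P_*$. Call the result $\tilde Q$. In its expansion in powers of $\varepsilon$, the constant term is $P$ and the linear term is $\varepsilon\Delta$. By (9),

$$|\tilde Q-P-\varepsilon\Delta|\le2^8\varepsilon^2\lambda^{-2k}P.$$

In particular, $\tilde Q$ has total mass $1+O(\varepsilon^2\lambda^{-2k})$.

Normalize each of the $4k$ factors $A_{s,w}$. Approximate it by a rational probability vector with relative error at most $\varepsilon^2/k$ in each entry. This takes time $L^{O(1)}$ and uses only $L^{O(1)}$ digits of $\theta/2\pi$. The resulting product has density $1+O(\varepsilon^2\lambda^{-2k})$ with respect to $P+\varepsilon\Delta$. By (F3) and (6), the values of $\rho$ on these two laws differ by $O(\varepsilon^2\lambda^{-3k})$.

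Finally, in this product and in $P$, replace $U$ by its first $2\log_2(1/\varepsilon)$ binary digits. These are independent two-point summands. By (F1), the replacement changes $\rho$ by at most $\varepsilon^2$. □

### 3.3 Response of the Worst-Case Expectation

Let $W(t)=\Delta((t,\infty))$. The measure $\Gamma$ is supported in $[-K,K]$ and has total variation at most $16Kc_0$. By (P3) and (6),

$$|W(t)|\le16Kc_0S_1(t-K)\le c_0\lambda^{-2}S(t). \tag{11}$$

It follows from (F3) that

$$\rho(P+\varepsilon\Delta)-\rho(P)\le\varepsilon c_0\lambda^{-3}. \tag{12}$$

For the lower bound we cannot differentiate $\rho$. We use one nearly optimal measure in (4) instead.

**Lemma 3.** *There are numbers $\nu_j\ge0$, $|j|\le kN$, which do not depend on $\theta$ or $\zeta$, such that*

$$\nu_0\ge\kappa/4,\qquad\sum_{j<0}\nu_j\le2,\qquad\sum_j\nu_j\le2/\lambda, \tag{13}$$

*and such that, with $T(\theta)=\sum_jc_j\nu_je^{ij\theta}$,*

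$$\rho(P+\varepsilon\Delta)-\rho(P)\ge2\varepsilon\,\mathrm{Re}(\zeta T(\theta))-\varepsilon^2\lambda^{-10k}. \tag{14}$$

*Proof.* Fix $\mu\in\mathcal M$ with $\int\mathrm{CVaR}_p(P)\,\mu(\mathrm dp)\ge\rho(P)-\varepsilon^2$. This choice does not involve $\theta$ or $\zeta$. For $p\in(0,1]$, let $t_p$ be the unique point of $J$ with $S(t_p)=p$. Let $X_1$ have law $P_1$, put $\Lambda(y)=(1-|y|)^+$, and define

$$\nu_j=\int\frac{\mathrm E\,\Lambda(X_1+j-t_p)}{p}\,\mu(\mathrm dp).$$

We first prove the upper bounds in (13). For every integer $h$ we have $\sum_{j<h}\Lambda(y+j)\le\mathbb 1_{\{y+h>0\}}$. Therefore

$$\sum_{j<h}\nu_j\le\int\frac{S_1(t_p-h)}{S(t_p)}\,\mu(\mathrm dp).$$

Take $h=0$ and $h=K$, and apply (P3).

We next bound $\nu_0$. By (P1), a variable with law $P$ differs from $U$ only on an event of probability at most $q$, and there by at most $\ell$. Thus

$$|\mathrm{CVaR}_p(P)-\mathrm{CVaR}_p(U)|\le\ell\min(1,q/p).$$

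By (F2), the integral of the right side against any member of $\mathcal M$ is at most $\ell g(q)$. Hence $\rho(P)\ge1/2+\kappa-\ell g(q)$, and

$$\int\frac{1-p}{2}\,\mu(\mathrm dp)\ge\kappa-2\ell g(q)-\varepsilon^2=\kappa-o(1).$$

The range $p<q$ contributes at most $g(q)/2$ to this integral, by (F2). The range $p>1-q$ contributes at most $q/2$. So $\mu([q,1-q])\ge2\kappa-o(1)\ge\kappa$. For $p\in[q,1-q]$, property (P1) gives $t_p\in[0,1]$ and

$$\mathrm E\,\Lambda(X_1-t_p)\ge\tfrac12\big(1-\mathrm E|U-t_p|\big)\ge\tfrac14.$$

This proves $\nu_0\ge\kappa/4$.

It remains to prove (14). Let $V(t)=\int(x-t)^+\Delta(\mathrm dx)=\int_t^\infty W(x)\,\mathrm dx$. By (11), $V$ is Lipschitz with constant $\lambda^{-2}$. Since $\Lambda(y)=(y+1)^+-2y^++(y-1)^+$, definition (8) gives

$$\int\frac{V(t_p)}{p}\,\mu(\mathrm dp)=2\,\mathrm{Re}(\zeta T(\theta)). \tag{15}$$

Fix $p$ and choose $t'\in J$ with $S(t')+\varepsilon W(t')=p$. By (11), $S(t')\le2p$, and so

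$$|S(t')-S(t_p)|=\varepsilon|W(t')|\le2\varepsilon\lambda^{-2}p.$$

Property (P2) yields $|t'-t_p|\le2\varepsilon\lambda^{-9k-2}p$. The point $t'$ attains the infimum in (3) for $P+\varepsilon\Delta$. Consequently,

$$\begin{aligned}\mathrm{CVaR}_p(P+\varepsilon\Delta)&=t'+\frac1p\int(x-t')^+P(\mathrm dx)+\frac{\varepsilon V(t')}{p}\\&\ge\mathrm{CVaR}_p(P)+\frac{\varepsilon V(t_p)}{p}-2\varepsilon^2\lambda^{-9k-4}.\end{aligned}$$

Integrating against $\mu$ and using (4), (15) and the choice of $\mu$ proves (14). □

The terms of $T$ with $j>0$ may be exponentially larger than its constant term, and may cancel it at many values of $\theta$. The next lemma limits this cancellation. It is a variant of the classical lower bounds for polynomials on parts of the circle (cf. Borwein and Erdélyi 1997), and is proved in the Appendix.

**Lemma 4.** *Let $T_0(\theta)=\sum_ja_je^{ij\theta}$ be a trigonometric polynomial with $a_0=1$, $\sum_{j<0}|a_j|\le M$ and $|T_0|\le R$, where $M,R\ge1$. Then $|T_0|>1/4$ on a set of measure at least $1/(32M^2\log(4R))$.*

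### 3.4 Completing the Reduction

*Proof of Theorem 2.* One trial draws $\theta$ and $\zeta$ uniformly and constructs $\hat P$ and $\hat Q$. It evaluates $\rho$ on both with tolerance $\varepsilon^2$, and succeeds if the estimate of $\rho(\hat Q)-\rho(\hat P)$ exceeds $\varepsilon c_*/m$. The algorithm runs $L^2$ independent trials and declares $\Phi$ satisfiable if one succeeds.

The oracle errors, the errors in Lemma 2 and the last term of (14) add up to

$$O(\varepsilon^2\lambda^{-10k})=O(\varepsilon\lambda^{2k})=o(\varepsilon c_*/m).$$

Suppose that $\Phi$ is unsatisfiable. By (7), (12) and $m\le L/3$,

$$\rho(P+\varepsilon\Delta)-\rho(P)\le\varepsilon c_*\,6^{L/3}e^{-6L}64^L\le\varepsilon c_*e^{-L}.$$

No trial succeeds.

Suppose that $\Phi$ is satisfiable. By (13) and $|c_j|\le c_0$, Lemma 4 applies to $T/(c_0\nu_0)$ with $M=8/\kappa$ and $R=8/(\kappa\lambda)$. Hence $|T(\theta)|\ge c_*\kappa/16$ with probability at least $c_\kappa/L$, where $c_\kappa>0$ depends only on $\kappa$. For one of the four values of $\zeta$ we have $2\,\mathrm{Re}(\zeta T(\theta))\ge|T(\theta)|$. By (14), the trial then succeeds if $m$ is large. All trials fail with probability at most $e^{-c_\kappa L/4}=o(1)$. □

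**Corollary 1.** *Let $\rho$ be a nontrivial model.*

(a) *Suppose that $g(2^{-L})\le2^{-L^c}$ for some $c>0$ and all large $L$. If $\rho$ can be evaluated in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

(b) *Suppose that Assumption 1 holds. If $\rho$ can be evaluated in time $O(n^a)$, $a\ge1$, then $g(2^{-L})>L^{-C_0a}$ for infinitely many $L$. Here $C_0$ depends only on $s_0$.*

*Proof.* The error probability of a randomized evaluator can be reduced by taking medians. With an $O(n^a)$ evaluator, the algorithm of Theorem 2 therefore takes total time $O(L^{C_1a})$ for an absolute constant $C_1$.

For (a), condition (5) holds for large $m$ when $L$ is a sufficiently high fixed power of $m$.

For (b), let $d=\lceil3C_1a/s_0\rceil$, and suppose that $g(2^{-L})\le L^{-d-2}$ for all large $L$. Then $L=\lceil8^{m/d}\rceil$ satisfies $L\ge3m$ and (5) for large $m$. The total time is $O(2^{s_0m})$, contradicting Assumption 1. Finally, $d+2\le(3C_1/s_0+3)a$. □

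*Proof of Theorem 1(b) and (c).* If $\gamma'>\gamma$, then $\Pr\{Z>L^{1/\gamma'}\}\ge2^{-L}$ for large $L$. By (F2), $g(2^{-L})\le\rho(Z)L^{-1/\gamma'}$. Corollary 1(b) gives $1/\gamma'\le C_0a$. Letting $\gamma'$ decrease to $\gamma$ proves (b).

Under the hypothesis of (c), fact (F2) gives $g(2^{-L})\le\rho(Z)\exp(-(L\log2)^{1/b})$ for large $L$. Corollary 1(a) applies. □

**Remark 1.** *Neither monotonicity nor law invariance can be dropped. The mean plus the standard deviation is easy to evaluate and finite on lognormal losses, and it has every property in (F1) except monotonicity. A Wasserstein ball with unrestricted support gives the equally simple worst case $\mathrm E_{P_0}[\xi^Tx]+\eta\|x\|_*$, which is not a function of the law of $\xi^Tx$.*

## 4 A Tractable Divergence for Weibull Tails

For an odd integer $r\ge3$, let

$$\phi_r(y)=\int_1^y\big(\log u+(\log u)^r\big)\,\mathrm du,\qquad D_r(P\|P_0)=\mathrm E_{P_0}\Big[\phi_r\Big(\frac{\mathrm dP}{\mathrm dP_0}\Big)\Big].$$

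The function $\phi_r$ is convex and nonnegative. Without its second term we would obtain the KL divergence. Its growth rate $y(\log y)^r$ is the one that Kruse et al. (2015) use for Weibull losses. Their divergence functions are defined piecewise, whereas $\phi_r$ has an analytic conjugate, which our algorithm needs.

Fix a rational $\eta>0$ and let $\rho_r$ be the worst-case expectation over the $D_r$-ball. This model is nontrivial, because all likelihood ratios uniformly close to $1$ are feasible.

Let $f$ be the convex conjugate of $\phi_r$, and let $\psi$ be the inverse of $y\mapsto y+y^r$. Then $f(0)=0$ and $f'=e^\psi$. The function $\psi$ is odd, and $(s/2)^{1/r}\le\psi(s)\le s^{1/r}$ for $s\ge2$. Hence the positive increasing function $\bar f(s)=\int_{-\infty}^se^{\psi(u)}\mathrm du$, which differs from $f$ by a constant, satisfies

$$\bar f(s)=O\big(e^{2s^{1/r}}\big),\qquad\bar f(-s)=O\big(e^{-s^{1/r}/2}\big),\qquad s\ge0. \tag{16}$$

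In this section and in Appendix A.3, multiplicative constants may depend on the fixed parameters, while constants in exponents of $n$ are absolute.

By Young's inequality, for every $\alpha>0$ and $t\in\mathbb R$,

$$\rho_r(X)\le G(\alpha,t):=t+\alpha\eta+\alpha\,\mathrm Ef\big((X-t)/\alpha\big). \tag{17}$$

The convex function $G$ is the usual dual objective for a $\phi$-divergence (Ben-Tal et al. 2013).

**Theorem 3.** (a) *If $Z\ge0$ and $\mathrm E\,e^{2Z^{1/r}}<\infty$, then $\rho_r(Z)<\infty$. Moreover, $g(2^{-L})=O(L^{-r})$ for this model.*

(b) *The model $\rho_r$ can be evaluated deterministically in time $n^{O(r)}$. For any fixed rational $\gamma\in[2/r,1]$, this remains true if some of the independent summands are rational multiples $x_iW_i$ of Weibull variables with $\Pr\{W_i>w\}=e^{-w^\gamma}$.*

We first locate a dual solution. Write the input sum as

$$X=M-\sum_{i\in I_-}Z_i+\sum_{i\in I_+}x_iW_i.$$

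Here $M$ is the sum of the maxima of the finitely supported summands, and $I_+$ indexes the Weibull terms with $x_i>0$. Each $Z_i\ge0$ is either the distance of a finitely supported summand from its maximum, or a term $|x_i|W_i$ with $x_i<0$. Put $A=\sum_{i\in I_+}x_i$ and $\alpha_0=2^{-n-1}/\eta$. We may assume that $n$ is large. The following lemma is proved in the Appendix.

**Lemma 5.** *One can compute integers $R=O(n^{3r})$ and $\alpha_1=2^{O(n)}$ such that the polygon*

$$\Pi=\{(\alpha,t):\ \alpha_0\le\alpha\le\alpha_1,\ A\le R\alpha,\ |M-t|\le R\alpha\}$$

*has nonempty interior and satisfies $0\le\min_\Pi G-\rho_r(X)\le2^{-n-1}$.*

*Proof of Theorem 3.* For (a), use (16) and (17) with $t=0$. The choice $\alpha=1$ gives the first claim. The choice $\alpha=(4/L)^r$ gives

$$g(2^{-L})\le\alpha\big(\eta+2^{-L}O(e^{L/2})\big)=O(L^{-r}).$$

For (b), fix $(\alpha,t)\in\Pi$ and put $Y=(X-t)/\alpha$. Let $W^*$ be the largest of the $W_i$, or zero if there are none. Then $Y\le R(1+W^*)$. The variables $W_i^\gamma$ are standard exponential, $1/r\le\gamma/2$, and $R^{1/r}=O(n^3)$. Using (16) and the inequality $c\sqrt y\le(c^2+y)/2$, we obtain

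$$\mathrm E\big[\bar f(R(1+W^*))^2\big]\le2^{O(n^6)}. \tag{18}$$

Thus $|G|\le2^{O(n^6)}$ on $\Pi$. The ellipsoid method, applied to the epigraph, minimizes such a convex function to accuracy $2^{-n-1}$ from $n^{O(1)}$ values with $n^{O(1)}$ correct digits (Grötschel et al. 1988, Section 4.3). It therefore suffices to compute $\mathrm Ef(Y)$ with error $O(2^{-h})$, for any $h=n^{O(1)}$, in time $n^{O(r)}$.

*Truncation.* Cap every $W_i$ at a level $v$. This changes $Y$ only on an event of probability at most $ne^{-v^\gamma}$, and $Y\le R(1+W^*)$ holds before and after. By (18) and the Cauchy-Schwarz inequality, some $v=n^{O(r)}$ makes the change in $\mathrm Ef(Y)$ at most $2^{-h}$.

Next cap every $Z_i/\alpha$ at $R_1=R(1+v)+(2h)^r$. Where this changes $Y$, both values are at most $-(2h)^r$. By (16), the error is $O(2^{-h})$. The new $Y$ is still a sum of independent variables, and $|Y|\le R_2:=(n+1)R_1=n^{O(r)}$.

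*Polynomial approximation.* The critical points of $y+y^r$ satisfy $y^{r-1}=-1/r$, so they are not real. Neither are the critical values $(1-1/r)y$. The polynomial is a covering map away from its critical values, so $\psi$ extends analytically to a strip $|\mathrm{Im}\,s|<\sigma$ with $\sigma\in(0,1)$ depending only on $r$. There $|\psi(s)|\le2+|s|$, and hence $|f(s)|\le e^{2+2|s|}$.

Suppose that a function is analytic and bounded by $M_0$ in the Bernstein ellipse of parameter $\varrho>1$ around an interval. Its Chebyshev interpolant of degree $d$ then has error at most $4M_0\varrho^{-d}/(\varrho-1)$ (Trefethen 2013, Theorem 8.2). Apply this to $f$ on $[-R_2,R_2]$ with $\varrho=1+\sigma/R_2$ and $M_0=e^{O(R_2)}$. Degree $d=O(R_2(R_2+h))=n^{O(r)}$ gives error $2^{-h}$. The required values of $f$ come from bisection for $\psi$ and the elementary formula $f(s)=se^{\psi(s)}-\phi_r(e^{\psi(s)})$.

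*Moments.* It remains to compute the first $d$ moments of $Y$. The binomial theorem gives them from the moments of the summands, adding one summand at a time. For finitely supported summands these moments are finite sums. For capped Weibull summands we use

$$\mathrm E\min(W_i,u)^j=u^j\sum_{l\ge0}\frac{(-u^\gamma)^l}{l!}\,\frac{j}{j+\gamma l},\qquad 0\le u\le v,\quad j\ge1.$$

Here $n^{O(r)}$ terms give $n^{O(r)}$ digits. All coefficients and moments are at most $2^{n^{O(r)}}$ in absolute value, so $n^{O(r)}$ working digits suffice throughout. □

*Proof of Theorem 1(a).* Let $r$ be the least odd integer exceeding $1/\gamma$. Then $3\le r\le3/\gamma$ and $\mathrm E\,e^{2Z^{1/r}}<\infty$. Apply Theorem 3. □

For independent marginals as in Theorem 3, the function $x\mapsto\rho_r(\xi^Tx)$ is finite and convex, and can be evaluated in polynomial time. The ellipsoid method therefore solves Problem (1) with this loss over a rational polytope in polynomial time, to any tolerance given in binary.

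**Remark 2.** *Replacing a function by one whose expectation can be computed summand by summand is an established device. Ben-Tal et al. (2009, Chapter 4) and Li and Deshpande (2019) use exponential sums for this purpose. Here the essential point is that the dual solution confines the argument of $f$ to an interval of polynomial length, up to negligible errors.*

## 5 Special Cases and Consequences

### 5.1 Commonly Used Divergences

**Proposition 2.** *Let $\phi\ge0$ be convex and finite near $1$, with $\phi(1)=0$. Suppose that $\phi(y)\ge y\exp((\log y)^c)$ for some $c>0$ and all large $y$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the model given by the $\phi$-divergence ball cannot be evaluated in polynomial time for any $\eta>0$.*

*Proof.* The model is nontrivial. Suppose that an event of small nominal probability $q$ has probability $q'\ge\sqrt q$ under a member of the ball. Jensen's inequality gives

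$$\eta\ge q\,\phi(q'/q)\ge q'\exp\big((\tfrac12\log(1/q))^c\big).$$

Thus $g(q)\le\max\{\sqrt q,\ \eta\exp(-(\tfrac12\log(1/q))^c)\}$, and Corollary 1(a) applies. □

Proposition 2 covers Pearson's $\chi^2$-divergence, all polynomial and Rényi divergences of order above one, and the lognormal divergences of Kruse et al. (2015). It also covers the modification suggested by Hu and Hong (2013) when the bounds on the likelihood ratio are constants $L_l<1<L_u$, since $\phi$ is then infinite beyond $L_u$. However large $L_u$ is, adding this bound to a KL ball makes evaluation NP-hard under randomized reductions.

### 5.2 Chance Constraints and Sample Sizes

Requiring a worst-case violation probability of at most $\beta$ amounts to requiring a nominal violation probability of at most

$$\bar\beta=\sup\{q:\ g(q)\le\beta\}.$$

Hu and Hong (2013) computed $\bar\beta$ for the KL divergence and noted that it can be extremely small. For $\beta=0.05$ and $\eta=1$ it is about $4\times10^{-11}$. Some form of this conservatism is common to all tractable models.

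**Proposition 3.** *Suppose that Assumption 1 holds and that a nontrivial model can be evaluated in time $O(n^a)$, $a\ge1$. Put $\vartheta=1/(C_0a)$. There are arbitrarily small $\beta>0$ for which both of the following hold.*

(a) *The adjusted level satisfies $\bar\beta\le2^{-\beta^{-\vartheta}}$.*

(b) *Estimating $\rho(X)$ within $\beta/2$ with probability $2/3$, for every $[0,1]$-valued $X$, requires at least $\frac13\,2^{\beta^{-\vartheta}}$ independent samples.*

*Proof.* Take $L$ from Corollary 1(b) and put $\beta=L^{-C_0a}$. Then $g(2^{-L})>\beta$, which proves (a). An estimator as in (b) distinguishes the constant $0$ from a Bernoulli($2^{-L}$) variable. With $N_0$ samples, the total variation distance between the two sample laws is at most $N_02^{-L}$, and it must be at least $1/3$. □

The two-point argument in (b) is standard; see Li (2026) for $\phi$-divergences. The form of (a) is sharp, since Theorem 3 gives $\bar\beta\ge2^{-O(\beta^{-1/r})}$ for $\rho_r$, with running time $n^{O(r)}$.

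## 6 Conclusions

For law-invariant coherent models evaluated to high accuracy on independent sums, the problem of Hu and Hong has a threshold answer. Every Weibull tail admits a tractable divergence. Under the randomized exponential time hypothesis, the degree of the running time must grow like the reciprocal of the shape, and tails of Weibull index zero admit no nontrivial tractable model.

Our reduction is randomized and uses marginals with polynomially many atoms. We do not know whether it can be made deterministic, or whether two-point marginals suffice for every model.

## A Appendix

### A.1 Proof of Proposition 1

Let $Q_0$ be the law of the loss $H$ under $P_0$. If $P$ lies in the ball around $P_0$, then the law of $H$ under $P$ lies in the ball around $Q_0$, by data processing.

Conversely, let $Q$ lie in the ball around $Q_0$. Consider the kernel given by the conditional law of $\xi$ given $H$ under $P_0$. It maps $Q_0$ to $P_0$, and it maps $Q$ to the measure $P$ with density $(\mathrm dQ/\mathrm dQ_0)(H)$ with respect to $P_0$. Thus $P$ lies in the ball around $P_0$, and $H$ has law $Q$ under $P$.

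The worst-case expectation therefore depends only on $Q_0$. Taking $P_0$ uniform on $[0,1]$ and applying Kusuoka's theorem gives (4) for bounded losses. Monotone convergence extends it to nonnegative losses. □

### A.2 Proof of Lemma 4

Let $E=\{\theta:|T_0(\theta)|>1/4\}$, let $|E|$ be its measure, and put $x=|E|\log(4R)$. Let $h(z)=\sum_{j\ge0}h_jz^j$ be the outer function whose boundary modulus is $1/(4R)$ on $E$ and $1$ elsewhere, normalized by $h_0>0$ (Rudin 1987, Chapter 17). Then $h_0=e^{-x}$ and $\sum_j|h_j|^2\le1$. Also $|T_0h|\le1/4$ almost everywhere on the circle. Averaging $T_0h$ over the circle gives

$$\frac14\ge\Big|h_0+\sum_{j\ge1}a_{-j}h_j\Big|\ge h_0-M\sqrt{1-h_0^2}\ge1-x-M\sqrt{2x}.$$

If $x<1/(32M^2)$, the right side exceeds $1-1/32-1/4$, a contradiction. □

### A.3 Proof of Lemma 5

Since $\gamma>1/r$, the function $G$ is finite and can be differentiated under the expectation. Choose $\delta\in(0,1)$ with $\phi_r(1\pm\delta)\le\eta/2$. The inequalities $f(s)\ge(1\pm\delta)s-\phi_r(1\pm\delta)$ give

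$$G(\alpha,t)\ge\mathrm EX+\delta|\mathrm EX-t|+\alpha\eta/2. \tag{19}$$

So $G$ has a minimizer $(\alpha,t)$ subject to $\alpha\ge\alpha_0$. Put $Y=(X-t)/\alpha$ and $\mathcal L=f'(Y)$. The optimality conditions are

$$\mathrm E\mathcal L=1,\qquad\partial_\alpha G=\eta-\mathrm E\phi_r(\mathcal L)\ge0,$$

with equality in the second unless $\alpha=\alpha_0$. Hence $\mathcal L$ is the likelihood ratio of a member $Q$ of the ball, and

$$\rho_r(X)\ge\mathrm E[\mathcal LX]=G-\alpha\,\partial_\alpha G\ge G-\alpha_0\eta.$$

Together with (17), this gives the asserted accuracy. It remains to show that $(\alpha,t)\in\Pi$.

By subadditivity, $|\mathrm EX|$ and $|\rho_r(X)|$ are at most $2^{O(n)}$. Then (19) gives $\alpha\le2^{O(n)}$.

Put $\tau=(M-t)/\alpha$ and $w=\lceil n^{1/\gamma}\rceil\le n^r$. By Theorem 3(a), whose proof does not use this lemma, the $Q$-probability that some $W_i$ exceeds $w$ is at most $g(ne^{-n})<1/2$. Also $Q\{\mathcal L\le1/2\}\le1/2$. There is therefore an outcome with all $W_i\le w$ and $\mathcal L>1/2$. At this outcome,

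$$\tau+Aw/\alpha\ge Y\ge\phi_r'(1/2). \tag{20}$$

Now consider the event that $Z_i\le\alpha$ for all $i\in I_-$ and $W_i\ge w+1$ for all $i\in I_+$. Each of these independent conditions has nominal probability at least $2^{-O(n)}$, so the event has probability at least $2^{-O(n^2)}$. On it, $Y\ge\tau-n+A(w+1)/\alpha$. Since $\mathrm Ef'(Y)=1$ and $f'$ is the inverse of $\phi_r'$,

$$\tau-n+A(w+1)/\alpha\le\phi_r'\big(2^{O(n^2)}\big)=O(n^{2r}). \tag{21}$$

Subtracting (20) from (21) gives $A/\alpha=O(n^{2r})$. The same two inequalities then give $|\tau|=O(n^{3r})$. This determines $R$. Enlarging $\alpha_1$, if necessary, ensures that $\Pi$ has nonempty interior. □
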